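# The Price of Non-Monotonicity: Optimal Curvature Guarantees for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature determines how well a monotone submodular function can be maximized: at curvature $c\le1$ the optimal ratio is $1-c/e$, under cardinality and matroid constraints alike. Chen and Kuhnle extended curvature to non-monotone functions, where $c>1$, and proved a guarantee of $(1-e^{-c})/c$. We give improved algorithms and value-oracle lower bounds for this regime. For benefit-minus-cost objectives with bounded cost ratio, we determine the optimal ratio exactly: for every $c\ge1$ over matroid bases, and for $1\le c\le2.28$ over independent sets. At $c=2$ it is $0.588$, against the earlier $0.432$. For general functions of curvature $c$, the loss below $1-1/e$ is only *quadratic* in $c-1$. The leading coefficient is exactly $1/(2e)$ for matroids and exactly $(1-1/e)/(2e)$ for cardinality constraints. Matroids therefore become strictly harder than cardinality constraints as soon as curvature exceeds one. Finally, we show that the earlier guarantee is optimal when curvature is bounded only along the greedy trajectory.

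## 1 Introduction

**Submodular maximization and monotonicity.** Many selection problems ask for a feasible set maximizing a function with diminishing returns. If the function is monotone, the optimal approximation ratio is $1-1/e$ under a cardinality or matroid constraint [3, 14]. If it is only non-negative, the optimal matroid ratio is a constant between $0.464$ and $0.47044$ [1, 2, 4]. An objective that charges modest costs is not monotone, but one expects it to behave almost as well as a monotone one.

**Curvature above one.** Chen and Kuhnle [5] quantify this by extending the curvature of Conforti and Cornuéjols [6]. Their parameter $c_f$ is the least $c$ such that

$$f(X\cup Z)-f(X)\ \ge\ (1-c)\,f(Z) \tag{1}$$

for all disjoint $X,Z$ with $f(Z)>0$. Greedy with pruning achieves $(1-e^{-c})/c$ under a cardinality constraint, and a continuous variant handles matroids. The greedy analysis needs (1) only for pairs formed from an optimum and a greedy iterate. The least $c$ that works for those pairs is the *greedy curvature* $c_g$.

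**What was missing.** For $c\le1$, Sviridenko, Vondrák and Ward [18] proved that the optimal ratio is $1-c/e$. No counterpart was known for $c>1$, and tight oracle lower bounds are listed as open in [5]. The existing guarantees, including those from additive bounds [12, 18] and partial monotonicity [13], all lose a term linear in $c-1$. We ask: *how much approximation does non-monotonicity really cost?*

**Contributions.** We study two classes. For $1\le c\le2$, the class $\mathcal C_c$ consists of the non-negative submodular functions satisfying (1) for all disjoint pairs. For $c\ge1$, the class $\mathcal D_c$ consists of the functions $f=g-\ell$ with $g$ monotone submodular, $\ell\ge0$ modular, and

$$\ell(S)\le\theta\, g(S)\quad\text{for all }S,\qquad \theta=1-1/c.$$

This is the dominance regime of [5, §4.2]. For $c\le 2$ it lies inside $\mathcal C_c$.

Let $\alpha_{\rm card}$, $\alpha_{\rm mat}$ and $\alpha_{\rm base}$ be the suprema of the expected ratios achievable with polynomially many value queries under cardinality, matroid independence and matroid base constraints. All our algorithms run in polynomial time.

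- **An exact curve.** Let
$$\rho(c)=1-\max_{0\le q\le1}\frac{(1-q)e^{q-1}}{1-\theta q}.$$
Then $\alpha_{\rm base}(\mathcal D_c)=\rho(c)$ for all $c\ge1$, and $\alpha_{\rm mat}(\mathcal D_c)=\rho(c)$ for $1\le c\le2.28$ (Theorem 1).

- **General curvature.** We give an explicit ratio $\underline\alpha(c)$ for $\mathcal C_c$ that beats $(1-e^{-c})/c$ throughout $(1,2]$, and an upper bound of $\min\{\rho(c),1-c/4\}$ (Theorem 2). Numerically, the two differ by less than $0.03$.

- **A quadratic law and a separation.** For both classes, as $c\downarrow1$,
$$\alpha_{\rm mat}=1-\frac1e-\frac{1+o(1)}{2e}(c-1)^2,\qquad \alpha_{\rm card}=1-\frac1e-\frac{1-1/e+o(1)}{2e}(c-1)^2$$
(Theorem 3). We know of no earlier natural class of submodular functions on which these two constraints are proved to have different optimal ratios in the standard offline oracle model.

- **Tightness for greedy curvature.** If only $c_g\le c$ is promised, no polynomial-query algorithm beats $(1-e^{-c})/c$ (Theorem 4).

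| $c$ | Guarantee of [5] | $\mathcal C_c$: algorithm | $\mathcal C_c$: upper bound | $\mathcal D_c$: optimal ratio |
|---|---|---|---|---|
| 1 | 0.632 | 0.632 | 0.632 | 0.632 |
| 1.25 | 0.571 | 0.622 | 0.625 | 0.625 |
| 1.5 | 0.518 | 0.594 | 0.613 | 0.613 |
| 1.75 | 0.472 | 0.550 | 0.563 | 0.601 |
| 2 | 0.432 | 0.489 | 0.500 | 0.588 |

*Table 1: Ratios under a matroid constraint, rounded to three decimals.*

## 2 Curvature and Affine Comparisons

Set functions are defined on a ground set $\mathcal N$ of size $n$, and objectives are normalized: $f(\emptyset)=0$. Capital letters $F,G,H$ denote the multilinear extensions of $f,g,h$. We write $\beta=c-1$ and $x_+=\max\{x,0\}$, and $O^*$ is an optimal set. The parameter $c$ is a known constant, and real arithmetic has unit cost.

### 2.1 Basic Properties

**Proposition 1 (The two classes).**

(a) If $f\in\mathcal C_c$ and $X\subseteq Y$, then $f(Y)\ge(1-\beta)f(X)$.

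(b) For $1\le c<2$, a submodular $f$ with positive singletons is in $\mathcal C_c$ if and only if $c_f\le c$.

(c) Every $f\in\mathcal D_c$ is non-negative and satisfies (1) for all disjoint pairs. A valid decomposition can be computed from $n+1$ queries to $f$.

Positive singletons are a standing assumption of [5], so by (b) the class $\mathcal C_c$ adds no hypothesis when $c<2$. The proof is in Appendix B.

### 2.2 The Forward Flow

Fix a point $p\in[0,1]^{\mathcal N}$, which we regard as a guess for the optimum. Its level sets are $L_\tau=\{j:p_j>\tau\}$. A *profile* is a continuous non-decreasing map $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. Profiles act on $p$ coordinatewise.

The multilinear extension of a submodular function $h$, normalized or not, dominates its Lovász extension [20, Appendix A]:

$$H(y)\ge\int_0^1h(\{j:y_j>r\})\,dr.\quad\text{Hence}\quad H(\phi(p))\ge(1-\phi(1))\,h(\emptyset)+\int_0^1h(L_\tau)\,d\phi(\tau).\tag{2}$$

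**Notation.** Let $M$ be the largest absolute marginal value of $f$. For quantities depending on a set $O$, write $A\succeq B$ if there is a vector $v$, independent of $O$, such that

$$A\ \ge\ B-\langle v,\mathbf 1_O-p\rangle\qquad\text{for all }O.$$

We also require a polynomial-time unbiased estimator of $v$ whose entries are bounded by a constant times $M$. The relation is transitive. It allows us to exchange $\mathbf 1_O$ and $p$ in any known linear function with coefficients of order $M$.

**Lemma 1 (Forward flow).** Let $h$ be submodular with marginals of order $M$, let $\psi$ be a profile, and let $T>0$. Put

$$\phi_t(\tau)=1-(1-\psi(\tau))e^{-t\tau},\qquad \mu(\tau)=\int_0^Te^{t-T}\phi_t(\tau)\,dt.$$

Then $\mu$ is a profile, $\mu(1)\le 1-e^{-T}$, and

$$H(\phi_T(p))\ \succeq\ e^{-T}H(\psi(p))+\bigl(1-e^{-T}-\mu(1)\bigr)h(O)+\int_0^1h(O\cup L_\tau)\,d\mu(\tau).$$

*Proof.* Each $\phi_t$ is a profile, which gives the claims about $\mu$. Let $y_t=\phi_t(p)$ and $u_t=(\mathbf 1-y_t)\odot\nabla H(y_t)$. By submodularity,

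$$\frac{d}{dt}H(y_t)=\langle u_t,p\rangle\ \ge\ H(y_t\vee\mathbf 1_O)-H(y_t)-\langle u_t,\mathbf 1_O-p\rangle.$$

Multiply by $e^{t-T}$, integrate, and apply (2) to the function $S\mapsto h(O\cup S)$. The vector is $v=\int_0^Te^{t-T}u_t\,dt$. To estimate it, sample $t$, sample a set from $y_t$, and query its $n$ marginals. ∎

One starting profile is used repeatedly. For $T=1$, direct integration gives

$$\psi=\psi_0,\quad \psi_0(\tau):=1-(1-\tau)e^\tau\qquad\Longrightarrow\qquad\phi_1(\tau)=\tau,\quad\mu(\tau)=e^{\tau-1}-e^{-1}.\tag{3}$$

This suggests why the loss is quadratic. A low level $\tau$ can damage the optimum by a fraction $\beta$, with weight about $1/e$. The same level contributes its own value to the first term of Lemma 1, with weight $\psi_0'(\tau)/e\approx\tau/e$. Only levels below $\beta$ cause a net loss.

### 2.3 From Comparisons to Algorithms

The next lemma is the reduction to online linear optimization of Pedramfar and Aggarwal [16], with Zinkevich's analysis [21].

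**Lemma 2 (Projected ascent).** Let $P$ be a matroid polytope and $f\in\mathcal C_c\cup\mathcal D_c$, or let $P$ be a base polytope and $f\in\mathcal D_c$. Let $V$ be a number. Suppose that from each $p\in P$ we can efficiently compute $x(p)\in P$ such that $F(x(p))\succeq V$, where the inequality is needed only at $O=O^*$. Then for every $\varepsilon>0$, a polynomial-time algorithm returns a feasible $S$ with $\mathbb E f(S)\ge V-\varepsilon f(O^*)$.

*Proof.* Delete all loops. Starting from any $p_1\in P$, set $p_{i+1}=\Pi_P(p_i+\eta\hat v_i)$. Here $\hat v_i$ is the estimator at $p_i$, with $\|\hat v_i\|_\infty\le CM$. The Euclidean projection $\Pi_P$ is computable in polynomial time [11]. It is non-expansive, so

$$2\eta\langle\hat v_i,\mathbf 1_{O^*}-p_i\rangle\le\|p_i-\mathbf 1_{O^*}\|^2-\|p_{i+1}-\mathbf 1_{O^*}\|^2+\eta^2nC^2M^2.$$

Sum over $R$ rounds with $\eta=1/(CM\sqrt R)$. For a uniformly random round $i$, this gives $\mathbb E F(x(p_i))\ge V-nCM/\sqrt R$. Pipage rounding turns any $x\in P$ into a feasible set of expected value at least $F(x)$, also for non-monotone $f$ [3, 20].

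It remains to bound $M$. By (1), $M\le\max\{1,\beta\}\max_jf(j)$. For independent sets, $f(j)\le f(O^*)$. For bases, any base $B\ni j$ gives $f(j)\le g(B)\le cf(B)\le cf(O^*)$. So $R=O_c(n^2/\varepsilon^2)$ rounds suffice. ∎

## 3 Decomposable Objectives: the Exact Ratio

**Theorem 1 (Exact ratio).** For every $c\ge1$, we have $\alpha_{\rm base}(\mathcal D_c)=\rho(c)$ and $\alpha_{\rm mat}(\mathcal D_c)\ge\rho(c)$. For $1\le c\le2.28$, we have $\alpha_{\rm mat}(\mathcal D_c)=\rho(c)$.

Differentiation shows that the maximizer $q^*$ in the definition of $\rho$ is the unique solution in $[0,1)$ of $\theta=q/(1-q+q^2)$. The curve therefore has the parametric form

$$c=1+\frac{q^*}{(1-q^*)^2},\qquad\rho=1-\bigl(1-q^*+q^{*2}\bigr)e^{q^*-1}.\tag{4}$$

In particular, $\rho(c)=1-1/e-\beta^2/(2e)+O(\beta^3)$ near $c=1$. As $c\to\infty$, $\rho(c)\sim2/\sqrt c$, whereas the greedy bound decays like $1/c$.

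### 3.1 The Algorithm

By Lemma 2, the following proposition gives the algorithmic half of Theorem 1.

**Proposition 2.** For $f\in\mathcal D_c$ and every $p\in[0,1]^{\mathcal N}$, we have $F(p)\succeq\rho(c)f(O)$.

*Proof.* Put $\gamma=1-\rho(c)\in[1/e,1]$. The definition of $\rho$ gives

$$(1-q)(e^{q-1}-\gamma)_+\le\gamma(1-\theta)q\qquad(0\le q\le1).\tag{5}$$

Order the elements by decreasing $p_j$, and let $a_j\ge0$ be the $g$-marginal of $j$ to its predecessors. Then $a(L_\tau)=g(L_\tau)$ for every $\tau$, and submodularity gives $a(S)\le g(S)$ for every $S$. So $h=g-a$ is non-negative and submodular. Since $g$ is monotone,

$$h(O\cup L_\tau)\ge h(O)-a(L_\tau\setminus O).$$

Use this bound when $e^{\tau-1}\ge\gamma$, and use $h\ge0$ otherwise:

$$\begin{aligned}
H(p)&\succeq\int_0^1e^{\tau-1}h(O\cup L_\tau)\,d\tau&&\text{(Lemma 1, (3), }H\ge0)\\
&\ge(1-\gamma)h(O)-\sum_{j\notin O}a_j(e^{p_j-1}-\gamma)_+\\
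&\succeq(1-\gamma)h(O)-\sum_ja_j(1-p_j)(e^{p_j-1}-\gamma)_+&&\text{(exchange }\mathbf 1_O\text{ and }p)\\
&\ge(1-\gamma)h(O)-\gamma(1-\theta)\langle a,p\rangle.&&\text{(by (5))}
\end{aligned}$$

Let $d=a-\ell$, so that $f=h+d$. The cost condition gives

$$\langle\ell,p\rangle=\int_0^1\ell(L_\tau)\,d\tau\le\theta\int_0^1g(L_\tau)\,d\tau=\theta\langle a,p\rangle.$$

Hence $(1-\theta)\langle a,p\rangle\le\langle d,p\rangle$, and

$$F(p)=H(p)+\langle d,p\rangle\succeq(1-\gamma)\bigl(h(O)+\langle d,p\rangle\bigr)\succeq(1-\gamma)f(O).\qquad∎$$

**Remark (Correlation gap).** If $O$ is random with marginals $p$, the linear term has mean zero. Thus $F(p)\ge\rho(c)\,\mathbb Ef(O)$, which extends the classical $1-1/e$ correlation gap [3] to $\mathcal D_c$.

### 3.2 The Lower Bound

The hard instance has $m$ items to cover. Each can be covered by one costly element or by any of many free elements. Suppose a symmetric solution takes each costly element with probability $x$, and takes $t$ free elements per item on average. Its value is

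$$\Gamma(x,t)=1-(1-x)e^{-t}+\lambda\bigl(1-(1-x)^m\bigr)-\theta x.$$

The term with $\lambda$ is a bonus for taking at least one costly element. It is needed only in Section 4.2.

**Lemma 3 (Hard instances).** Fix an integer $m\ge2$, a multiple $q\in(0,1)$ of $1/m$, a rational $w>0$, and $\lambda\ge0$. For arbitrarily large $r$ there are instances in $\mathcal D_c$, on a ground set $U_1\sqcup U_2$, with the following property. Put

$$x(S)=\frac{|S\cap U_1|}{wmr},\qquad t(S)=\frac{|S\cap U_2|}{mr}.$$

Let the constraint be $(x(S),t(S))\in Q$, where $Q\subseteq[0,1]\times[0,2]$ is fixed and contains $(q,1-q)$. Then no polynomial-query algorithm achieves a constant ratio greater than

$$\frac{\sup_Q\Gamma}{1+\lambda-\theta q}.$$

**Proof idea.** We apply Vondrák's symmetry-gap smoothing [20] to the benefit alone. Concavity along rays shows that the cost condition survives on every set, including very small ones. Appendix B has the details.

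*Proof of Theorem 1, upper bounds.* Take $\lambda=0$, $w=1$ and the partition matroid $x\le q$, $t\le1-q$. For its bases, Lemma 3 gives the bound

$$\frac{\Gamma(q,1-q)}{1-\theta q}=1-\frac{(1-q)e^{q-1}}{1-\theta q}.$$

Let $q\to q^*$ through the rationals.

For independent sets, note that $\Gamma$ is non-decreasing in $t$ and affine in $x$. Hence

$$\sup_Q\Gamma=\Gamma(q,1-q)+q(\theta-e^{q-1})_+.$$

The last term vanishes at $q=q^*$ if $(1-q+q^2)e^{q-1}-q\ge0$ there. This expression decreases on $[0,0.425]$, since its derivative is $q(1+q)e^{q-1}-1$. At $0.425$ it equals $0.00019\ldots>0$. By (4), $c\le2.28$ implies $q^*<0.425$. ∎

## 4 Beyond Decomposability: the Quadratic Law

### 4.1 Matroid Constraints

For general $f\in\mathcal C_c$, inequality (1) and Proposition 1(a) bound the damage done by a level set:

$$f(O)-f(O\cup L_\tau)\le\beta\min\{f(O),\,f(L_\tau\setminus O)\}.\tag{6}$$

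The term $f(L_\tau\setminus O)$ is not linear in $O$, so we cannot replace $O$ by $p$ in it. We pay for it with a second flow, aimed at the *complement* of $O$.

Let $\zeta=\psi_0(1/2)=1-\sqrt e/2$ and $\psi=\min\{\psi_0,\zeta\}$. Let $\mu$ be the profile of Lemma 1 for this $\psi$ and $T=1$. Define

$$E(\tau)=1-(1-\psi(\tau))^{1/(1-\tau)},\qquad E(1)=1,$$

$$\Lambda(c)=\max_{0\le\tau\le1}\Bigl[\beta\mu(\tau)-\frac{1-\beta\zeta}{e}E(\tau)\Bigr],\qquad\underline\alpha(c)=1-\frac1e-\Lambda(c).$$

**Theorem 2 (General curvature).** For $1\le c\le2$,

$$\underline\alpha(c)\ \le\ \alpha_{\rm mat}(\mathcal C_c)\ \le\ \min\{\rho(c),\,1-c/4\}.$$

Moreover, $\Lambda(c)\le\dfrac{\beta^2}{2e(1-3\beta)}$ for $\beta<1/3$, and $\underline\alpha(c)\ge(1-\beta)(1-1/e)+0.471\beta$ throughout.

The function $(1-e^{-c})/c$ is convex and is below $0.433$ at $c=2$. So the last bound already beats it on all of $(1,2]$.

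**Lemma 4 (Complement flow).** Let $f\in\mathcal C_c$, and let $\nu\le E$ be a profile. Then

$$F(\psi(p))\succeq(1-\beta\zeta)\int_0^1f(L_\tau\setminus O)\,d\nu(\tau).$$

*Proof.* Put $t_j=-\ln(1-\nu(p_j))\in[0,\infty]$ and $A_t=\{j:t_j>t\}$. For $t\ge0$, let

$$y_{t,j}=1-(1-\psi(p_j))\exp\bigl((1-p_j)\min\{t,t_j\}\bigr).$$

Then $y_0=\psi(p)$, and $\nu\le E$ ensures $0\le y_{t,j}\le\zeta$. With $u_t=\mathbf 1_{A_t}\odot(\mathbf 1-y_t)\odot\nabla F(y_t)$, submodularity gives

$$-\frac d{dt}F(y_t)=\langle u_t,\mathbf 1-p\rangle\ge F(y_t\vee\mathbf 1_{A_t\setminus O})-F(y_t)+\langle u_t,\mathbf 1_O-p\rangle.$$

Multiply by $e^{-t}$ and integrate over $[0,\infty)$. With $v=-\int_0^\infty e^{-t}u_t\,dt$, we obtain

$$F(y_0)\succeq\int_0^\infty e^{-t}F(y_t\vee\mathbf 1_{A_t\setminus O})\,dt.$$

By (2) and Proposition 1(a), $F(y\vee\mathbf 1_B)\ge(1-\beta\|y\|_\infty)f(B)$ for every set $B$. The substitution $1-e^{-t}=\nu(\tau)$ finishes the proof. ∎

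*Proof of Theorem 2, algorithm.* Let $x=\phi_1(p)$. Since $\psi\le\psi_0$, we have $x\le p$, so $x$ is feasible. Lemma 1 and (6) give

$$F(x)\succeq\frac1eF(\psi(p))+\Bigl(1-\frac1e\Bigr)f(O)-\int_0^1\min\{f(O),f(L_\tau\setminus O)\}\,d(\beta\mu).$$

Split $\beta\mu=\min\{\beta\mu,\Lambda\}+(\beta\mu-\Lambda)_+$. The first part contributes at most $\Lambda f(O)$ to the integral. For the second, set

$$\nu=\frac{e}{1-\beta\zeta}(\beta\mu-\Lambda)_+.$$

The definition of $\Lambda$ gives $\nu\le E$. By Lemma 4, the term $F(\psi(p))/e$ pays for the second part in full. Hence $F(x)\succeq\underline\alpha(c)f(O)$, and Lemma 2 applies. ∎

The upper bound $\rho(c)$ follows from Theorem 1. The bound $1-c/4$ and the two scalar estimates are proved in Appendix B.

### 4.2 Cardinality Constraints

**Theorem 3 (Quadratic law).** Let $\mathcal F_c$ be either $\mathcal C_c$ or $\mathcal D_c$. As $\beta=c-1\downarrow0$,

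$$\alpha_{\rm mat}(\mathcal F_c)=1-\frac1e-\frac{\beta^2}{2e}+O(\beta^3),\qquad\alpha_{\rm card}(\mathcal F_c)=1-\frac1e-\Bigl(1-\frac1e\Bigr)\frac{\beta^2}{2e}+o(\beta^2).$$

In particular, there is $c_0>1$ such that $\alpha_{\rm mat}(\mathcal F_c)<\alpha_{\rm card}(\mathcal F_c)<1-1/e$ for all $c\in(1,c_0)$. Partition matroids with two parts suffice for the separation.

The matroid formula follows from Theorems 1 and 2 and (4). For cardinality, it suffices to give an algorithm for $\mathcal C_c$ and a lower bound for $\mathcal D_c$. The algorithm uses a freedom that matroids lack: it can move budget from an inefficient level set into a longer flow.

*Proof of the cardinality algorithm.* Write $\omega=1-1/e$ and $\beta'=\beta/(1-\beta)$. The optimum lies between $\max_jf(j)$ and $n\max_jf(j)$. By trying geometrically spaced guesses and rescaling, we may assume $1\le f(O^*)\le1+\varepsilon$. All comparisons below are for sets $O$ with $f(O)\ge1$.

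Fix $p$ with $\sum_jp_j\le k$. Put $\kappa(\tau)=f(L_\tau)$ and $s(\tau)=|L_\tau|/k$. By (6) and Proposition 1(a),

$$f(O\cup L_\tau)\ge1-\beta'\min\{1,\kappa(\tau)\}.\tag{7}$$

*Step 1 (test the level sets).* Maximize expected value over distributions on the level sets and $\emptyset$ that have expected size at most $k$. This is a linear program. If its value is at least $\omega$, its marginal vector $x$ is feasible and $F(x)\ge\omega$ by (2). We then take $x(p)=x$.

Otherwise, duality gives $\sigma_0\ge0$ and $\sigma_1>0$ with

$$\sigma_0+\sigma_1=\omega,\qquad\kappa(\tau)\le\sigma_0+\sigma_1s(\tau)\quad\text{for all }\tau.\tag{8}$$

*Step 2 (reallocate the budget).* Let $b(\tau)=1-e^{-\tau}$ and $I=\{\tau\in[0,1]:\kappa(\tau)\ge s(\tau)\}$. Define

$$\psi(\tau)=\int_{[0,\tau]\cap I}b,\qquad\Delta=\int_{[0,1]\setminus I}bs,\qquad T=1+\Delta,$$

and take $x=\phi_T(p)$ as in Lemma 1. We have

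$$\sum_j(p_j-1+e^{-p_j})=k\int_0^1bs,\qquad\sum_j\psi(p_j)=k\int_Ibs.$$

Since $x_j\le1-e^{-p_j}+\psi(p_j)+\Delta p_j$, it follows that $\sum_jx_j\le(1+\Delta)\sum_jp_j-k\Delta\le k$. So $x$ is feasible. The first identity also gives $\Delta\le1/2$.

*Step 3 (apply the flow).* Put $J=\int_0^1b\max\{\kappa,s\}=\Delta+\int_Ib\kappa$. Combine Lemma 1 with (2), (7) and $1-e^{-T}\ge\omega+e^{-T}\Delta$:

$$F(x)\succeq\omega+e^{-T}J-\beta'\int_0^1\min\{1,\kappa\}\,d\mu.$$

If $J\ge5\beta'$, the right side is at least $\omega$, because $e^{-T}>1/5$ and $\mu(1)\le1$.

Otherwise $\Delta\le5\beta'$. From $\phi_t'(\tau)\le t+\tau$ we get $\mu'(\tau)\le1/e+\Delta+\tau$. From $b(\tau)\ge\tau/2$ we get $\int_0^1\tau\min\{1,\kappa\}\,d\tau\le2J$. Set

$$A=e^{-1-5\beta'}-2\beta'=\frac{1+O(\beta)}e,\qquad B=\beta'\Bigl(\frac1e+5\beta'\Bigr)=\frac{(1+O(\beta))\beta}e,$$

and let $\xi(\tau)=Ab(\tau)/B$. Then

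$$F(x)\succeq\omega-B\int_0^1\bigl[\min\{1,\kappa\}-\xi\max\{\kappa,s\}\bigr]d\tau.\tag{9}$$

*Step 4 (integrate the loss).* Let $u=\min\{1,\kappa\}$ and $\kappa_0=\sigma_0/(1-\sigma_1)\in[0,1)$. By (8),

$$\max\{\kappa,s\}\ge\max\Bigl\{u,\frac{u-\sigma_0}{\sigma_1}\Bigr\}=\min\{u,\kappa_0\}+\frac{(u-\kappa_0)_+}{\sigma_1}.$$

So the integrand in (9) is at most

$$\kappa_0(1-\xi)_++(1-\kappa_0)(1-\xi/\sigma_1)_+.$$

This bound vanishes unless $\xi\le1$. In that range $\tau=O(\beta)$ and $d\tau=(1+O(\beta))\beta\,d\xi$. Its integral over $\xi\ge0$ is

$$\frac{\kappa_0+(1-\kappa_0)\sigma_1}2=\frac{\sigma_0+\sigma_1}2=\frac\omega2.$$

In every case, then, $F(x(p))\succeq\omega-\omega\beta^2/(2e)-O(\beta^3)$, with an absolute constant. Apply Lemma 2 and keep the best output over the guesses. ∎

*Proof of the cardinality lower bound.* Fix a rational $w>e/(e-1)$; implicit constants may depend on $w$. In Lemma 3, take

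$$m=\lceil w/\theta\rceil,\qquad q=1/m,\qquad\lambda=(w-1)q.$$

The cardinality constraint $|S|\le mr(1+\lambda)$ reads $t+wx\le1+\lambda$, and it admits $(q,1-q)$. Since $\Gamma$ is non-decreasing in $t$, we must maximize

$$\Phi(x)=1+\lambda-(1-x)e^{wx-1-\lambda}-\lambda(1-x)^m-\theta x,\qquad0\le x\le(1+\lambda)/w.$$

The function $\ln(1-x)+wx$ is concave, zero at $0$, and positive at $1/w$ by the choice of $w$. Hence, for small $q$, there is a constant $\eta>0$ with $(1-x)e^{wx}\ge1+\eta x$ on the whole interval. This gives $\Phi(x)\le\Phi(q)+O(q)-\eta x/3$. So the maximum is attained in $[0,Cq]$ for some constant $C\ge1$.

On that interval,

$$\Phi''(x)=O(1)-\lambda m(m-1)(1-x)^{m-2}=-\Omega(1/q).$$

Also,

$$\Phi'(q)=-(w-1-wq)e^{q-1}+(w-1)(1-q)^{m-1}-\theta=O(q).$$

Therefore $\max\Phi\le\Phi(q)+O(q^3)$. Now expand $(1-q)e^q=1-q^2/2+O(q^3)$ and $e(1-q)^m=1-q/2+O(q^2)$:

$$\frac{\max\Phi}{1+\lambda-\theta q}=1-\frac1e\cdot\frac{1+\lambda-wq^2/2}{1+\lambda-\theta q}+O(q^3)=1-\frac1e-\frac{\theta q-wq^2/2}e+O(q^3).$$

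Since $q=\theta/w+O(\theta^2)$ and $\theta=\beta+O(\beta^2)$, the loss is $\beta^2/(2ew)+O(\beta^3)$. Let $\beta\downarrow0$, and then let $w\downarrow e/(e-1)$. ∎

## 5 Greedy Curvature: the Earlier Bound Is Optimal

The improvements above use (1) on sets that greedy never visits. This is unavoidable. If $A_0,\dots,A_k$ is the trajectory of greedy with pruning, the parameter of [5] is

$$c_g=1-\min_{O^*}\ \min_{i:\,f(A_i\setminus O^*)>0}\frac{f(O^*\cup A_i)-f(O^*)}{f(A_i\setminus O^*)}.$$

**Theorem 4 (Tightness).** Fix $c\ge1$. On cardinality-constrained submodular instances of arbitrary sign with $c_g\le c$, no polynomial-query algorithm achieves a constant ratio greater than $(1-e^{-c})/c$.

**Proof idea.** We start from a tight example for greedy and hide its optimum among decoys. A steep penalty makes any substantial set of decoys harmful. Appendix B gives the construction.

## 6 Discussion and Conclusion

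Under a global curvature bound, leaving the monotone regime costs nothing to first order. The second-order cost depends on the constraint, and for decomposable objectives the matroid ratio has a closed form. A bound along the greedy trajectory alone supports exactly $(1-e^{-c})/c$.

The main limitation is that we do not determine $\alpha_{\rm mat}(\mathcal C_c)$ or $\alpha_{\rm card}(\mathcal C_c)$ exactly at a fixed $c>1$. Also, both global classes consist of non-negative functions, so only Theorem 4 concerns negative values. Proposition 1(b) shows that non-negativity is forced when $c_f<2$.

Three questions remain: (i) whether $\alpha_{\rm mat}(\mathcal C_c)=1-c/4$ on an interval below $2$; (ii) the exact cardinality ratio for $\mathcal D_c$; and (iii) whether a combinatorial algorithm attains $\rho(c)$.

## Appendix A: Additional Related Work

**Additive guarantees and partial monotonicity.** The bound $(1-1/e)g(O^*)-\ell(O^*)$ of [8, 12, 18] yields the ratio $1-c/e$ on $\mathcal D_c$. By Proposition 1(a), functions in $\mathcal C_c$ have monotonicity ratio at least $1-\beta$. The guarantee of [13] then gives $(1-\beta)(1-1/e)+\beta/e$. Theorem 2 improves on both for every $c\in(1,2]$.

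**Affine comparisons.** The reduction in Lemma 2 underlies the recent progress for non-negative objectives [1, 2, 4]. The exponential path in Lemma 1 is that of the classical correlation-gap proof and of measured continuous greedy [3, 10]. Aggarwal and Du [1] use such paths inside affine comparisons. They also subtract a greedy modular minorant, as we do in Proposition 2. The new steps here are the sharp charging inequality (5), the complement flow, and the budget reallocation.

**Hard instances.** With $\lambda=0$, the instance behind Lemma 3 is a modular shift of a directed-hyperedge instance of the kind used by Oveis Gharan and Vondrák [15]. Unequal cluster sizes were used in [9, 17] to transfer matroid bounds to cardinality constraints without loss. Theorem 3 shows that no lossless transfer can preserve curvature. The $1-c/4$ instance is built from the function of [7]. Theorem 4 combines a tight example in the style of [6] with hiding in the style of [14]. Vondrák [19] proved a related tightness result for monotone functions and curvature with respect to the optimum.

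## Appendix B: Deferred Proofs

### Proof of Proposition 1

(a) Let $Z=Y\setminus X$. Inequality (1) gives $f(Y)\ge f(X)-\beta f(Z)$ and $f(Y)\ge f(Z)-\beta f(X)$. Add $\beta$ times the second to the first, and divide by $1+\beta$.

(b) Membership in $\mathcal C_c$ clearly implies $c_f\le c$. For the converse, we show by induction that every nonempty set has positive value. Split a set of size at least two into nonempty parts $X,Z$ with $f(X)\ge f(Z)>0$. Then $f(X\cup Z)\ge(1-\beta)f(X)>0$. So (1) holds for every nonempty $Z$, and it is trivial for $Z=\emptyset$.

(c) The cost condition gives $f\ge g/c\ge0$ and is equivalent to $\ell\le\beta f$. Thus $f(X\cup Z)-f(X)\ge-\ell(Z)\ge-\beta f(Z)$. Put $\ell_j^*=(f(\mathcal N\setminus j)-f(\mathcal N))_+$. Then $f+\ell^*$ is monotone by submodularity, and $\ell^*\le\ell\le\beta f$. ∎

### The hiding argument

All three constructions below use the same standard step. The instance depends on a hidden random partition. For each fixed $S$, the value $f(S)$ equals a reference value independent of the partition, except with superpolynomially small probability.

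Fix the algorithm's random bits and answer its polynomially many queries with reference values. Its queries and output are then independent of the partition. By a union bound, with probability $1-o(1)$ the true run is identical and the output has its reference value. The remaining event adds $o(1)$ to the expected ratio.

### Proof of Lemma 3

We use the following form of [20, Lemmas 3.1 and 3.2].

> Let $g_0:2^X\to\mathbb R_{\ge0}$ be monotone, submodular and invariant under a permutation group on $X$. Let $\bar y$ be the average of $y$ over the group. For each $\varepsilon>0$ there are $\delta>0$ and a $C^1$ function $\widehat G$ on $[0,1]^X$ with three properties. Its gradient is non-negative and coordinatewise non-increasing. It satisfies $|\widehat G-G_0|\le\varepsilon$. Finally, $\widehat G(y)=\widehat G(\bar y)$ whenever $\|y-\bar y\|^2\le\delta$.

*The instance.* Let $X$ consist of $m$ blocks $\{b_i,d_{i1},\dots,d_{iK}\}$, and define

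$$g_0(S)=\frac1m\,\#\{\text{blocks meeting }S\}+\lambda\cdot\mathbf 1[S\text{ contains some }b_i].$$

The group permutes the blocks, and permutes the $d$-elements within each block.

Replace each $b_i$ by a cluster of $wr$ elements and each $d_{ij}$ by a cluster of $r$ elements. Let $U_1$ and $U_2$ be the unions of the two kinds of cluster. These unions are public, while their partitions into clusters are uniformly random. Let $y(S)\in[0,1]^X$ list the fraction of each cluster lying in $S$. For $\varepsilon<1/(2m)$, set

$$g(S)=\widehat G(y(S))-\widehat G(0),\qquad\ell(S)=\theta(1-2m\varepsilon)\,x(S).$$

Then $g$ is normalized, monotone and submodular, and $\ell$ is modular.

*The cost condition.* Let $z$ be $y(S)$ with its $d$-coordinates set to zero, and let $\pi=\|z\|_\infty\le m\,x(S)$. If $\pi=0$, then $\ell(S)=0$. Otherwise, monotonicity and concavity along the ray through $z$ give

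$$g(S)\ge\pi\bigl(\widehat G(z/\pi)-\widehat G(0)\bigr)\ge\pi\bigl(G_0(z/\pi)-2\varepsilon\bigr)\ge x(S)-2\varepsilon\pi\ge(1-2m\varepsilon)\,x(S).$$

So $f=g-\ell\in\mathcal D_c$.

*The gap.* Take the clusters of $b_i$ for $i\le qm$ and those of $d_{i1}$ for $i>qm$. This set has $(x,t)=(q,1-q)$ and value at least $1+\lambda-\theta q-2\varepsilon$.

For a fixed $S$, the average $\overline{y(S)}$ has $b$-coordinates $x(S)$ and $d$-coordinates $t(S)/K$, regardless of the partition. By Hoeffding's inequality for sampling without replacement, $\|y(S)-\overline{y(S)}\|^2\le\delta$ except with probability $e^{-\Omega(r)}$. The hiding argument therefore applies. The reference value of a feasible set is at most

$$1-(1-x)(1-t/K)^K+\lambda\bigl(1-(1-x)^m\bigr)-\theta x+(2+2m)\varepsilon.$$

As $K\to\infty$ and $\varepsilon\to0$, this tends to $\Gamma(x,t)$ uniformly on $Q$. ∎

### Remaining parts of Theorem 2

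*The upper bound $1-c/4$.* Split $2k$ elements randomly into halves $A$ and $B$, and impose $|S|\le k$. Put $x=|S\cap A|/k$, $y=|S\cap B|/k$ and $s=x+y$. Define

$$h=s-\frac{s^2}2+\frac12(|x-y|-\varepsilon)_+^2,\qquad f=\frac c2\,h+\Bigl(1-\frac c2\Bigr)s.$$

As a function of $(x,y)$, $h$ is $C^1$ and piecewise quadratic, with all second derivatives non-positive. So it is submodular. It is also invariant under complementation, and $0\le h\le s$. Hence $0\le h\le f$.

For disjoint $X,Z$, submodularity gives $h(X\cup Z)-h(X)\ge h(\mathcal N)-h(\mathcal N\setminus Z)=-h(Z)$. Thus

$$f(X\cup Z)-f(X)\ge f(Z)-c\,h(Z)\ge(1-c)f(Z),$$

so $f\in\mathcal C_c$.

A fixed set has $|x-y|\le\varepsilon$ except with probability $e^{-\Omega(k)}$. Its reference value is $s-cs^2/4$, which is at most $1-c/4$ when $s\le1$. On the other hand, $f(A)\ge1-\varepsilon$.

*The estimate near $c=1$.* Since $\psi\le\psi_0$, (3) gives $e\mu(\tau)\le e^\tau-1\le\tau+\tau^2$. We also have $E(\tau)\ge\tau^2/2$:

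- on $[0,1/2]$, $E(\tau)\ge\psi_0(\tau)=\int_0^\tau te^t\,dt$;
- on $[1/2,3/4]$, $E\ge1-e/4>9/32$;
- on $[3/4,1]$, $E\ge1-(e/4)^2>1/2$.

Hence

$$e\Lambda\le\max_\tau\bigl[\beta\tau-(1-3\beta)\tau^2/2\bigr]\le\frac{\beta^2}{2(1-3\beta)}.$$

*The linear estimate.* The function $\Lambda$ is a maximum of affine functions of $c$, so it is convex, and $\Lambda(1)=0$. It suffices to show $\underline\alpha(2)\ge0.471$.

Both $\mu$ and $E$ are non-decreasing. On an interval $[\tau,\tau']$, the function $e\mu-(1-\zeta)E$ is therefore at most $e\mu(\tau')-(1-\zeta)E(\tau)$. The table rounds the first quantity up and the second down.

| $\tau$ | 0 | .35 | .425 | .47 | .5 | .58 | .65 | .75 | .9 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|
| $e\mu$ | 0 | .420 | .530 | .600 | .649 | .694 | .732 | .782 | .852 | .894 |
| $(1-\zeta)E$ | 0 | .096 | .164 | .220 | .264 | .303 | .349 | .443 | .704 | .824 |

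Thus $e\Lambda(2)\le0.436$, which gives $\underline\alpha(2)>0.471$. ∎

### Proof of Theorem 4

*The instance.* Fix a large $W$, put $\delta=W^{-2}$, and let $k$ be large. The ground set consists of $A=\{a_1,\dots,a_k\}$ and a set $U$ of $k^2$ elements. Hide a uniformly random $k$-set $Z\subseteq U$. Give $a_i$ the weight $w_i=\frac1k(1-c/k)^{i-1}$.

Put $x=|S\cap Z|/k$, $y=|S\cap(U\setminus Z)|/k$ and $s=x+y$. Let $\varphi(x)=e^{-x}$ on $[0,\delta]$, and continue $\varphi$ by its tangent line on $[\delta,1]$. Then $\varphi$ is positive, decreasing, convex and at most $e^{-x}$. Consequently,

$$h(S)=\min\{1-\delta,\ 1-\varphi(x)e^{-y}\}$$

is monotone and submodular. Define

$$f(S)=w(S\cap A)(1-cs)+s-W\bigl(s-h(S)\bigr).$$

Each of the three terms is submodular, and all singletons are positive for large $k$.

*The greedy curvature.* At $A_i=\{a_1,\dots,a_i\}$, the best element of $A$ has marginal $w_{i+1}=(1-c\,w(A_i))/k$. Each element of $U$ has marginal $w_{i+1}-W(1/k-1+e^{-1/k})$, which is strictly smaller. Pruning never occurs, since $f$ is modular and positive on $A$. So the trajectory is $A_0,\dots,A_k$.

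Every feasible $O$ has $s(O)\le1$, and therefore

$$f(O\cup A_i)-f(O)=(1-c\,s(O))\,f(A_i\setminus O)\ge(1-c)f(A_i\setminus O).$$

Thus $c_g\le c$.

*The gap.* We have $f(Z)=1-W\delta=1-1/W$. Now fix $S$. If $s\ge\ln(1/\delta)$, then $h(S)=1-\delta$. Otherwise $\mathbb E|S\cap Z|=s<\ln(1/\delta)$, so $x\le\delta$ except with probability $e^{-\Omega(k)}$. In both cases $h$ takes the reference value $\min\{1-\delta,1-e^{-s}\}$.

For $s\le1$ we have $s-1+e^{-s}\ge s^2/3$. The reference value of $f$ on a feasible set is therefore at most

$$w(A)+s-\frac{Ws^2}3\ \le\ \frac{1-(1-c/k)^k}c+\frac1W.$$

Apply the hiding argument, let $k\to\infty$, and then let $W\to\infty$. ∎
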